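Claude

*Autonomous unpublished manuscript*

UDC 519.6

# A SHORT PROOF OF NORKIN'S THEOREM ON THE APPROXIMATION OF VECTOR OPTIMIZATION PROBLEMS

Norkin's theorem bounds the upper and lower limits of the approximately nondominated sets of a sequence of vector optimization problems. It assumes a continuous objective on a compact set, continuously convergent approximations of the objective, tolerances with a positive limit, and feasible subsets that approach every approximately nondominated point. We derive both bounds, under the same assumptions, from the convergence of one scalar quantity. That convergence is proved by a single chain of inequalities.

**Keywords:** vector optimization, weak Pareto optimality, epsilon-dominance, set convergence, merit function.

## INTRODUCTION

This note gives a short proof of the convergence theorem of B.V. Norkin [1, Theorem 1] for the problem

$$F(x)=(F_1(x),\dots,F_m(x))\to\max_{x\in X},\tag{1}$$

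where $F$ is continuous on a nonempty compact set $X\subset\mathbb R^n$. The theorem describes the limiting behaviour of approximate solutions when both $F$ and $X$ are approximated. An earlier version [2] required the approximating feasible sets to converge to $X$. In [1] they need only approach the approximate solutions of (1).

The only proof in this generality that we know of is the one in [1]. It establishes monotonicity of the solution sets in the tolerance, obtains a domination property by excluding infinite chains of improvements, and then treats each of the two inclusions by a separate contradiction argument. Below, both inclusions are read off from the sign of one limit.

The tools are known. The max–min merit function for weak Pareto optimality is studied by Liu, Ng and Yang [3] and by Tanabe, Fukuda and Yamashita [4, Theorem 3.1]. Guo and Jiao [5] relate its sublevel sets to approximate solutions. Functions of this kind were used by Fang, Li and Teo [6] to prove convergence of solution sets of vector variational inequalities, and recently by Han [7] in set optimization. It is classical that a maximizer of the smallest shifted criterion is weakly Pareto optimal [8]. Our passage to the limit follows the usual argument for convergence of optimal values, as in Berge's maximum theorem and [9, Chapter 7]. The contribution here is to combine these ideas into a proof of Norkin's theorem. No result from these works is assumed.

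## PROBLEM SETTING

Problem (1) is approximated by the problems

$$F^N(x)=(F_1^N(x),\dots,F_m^N(x))\to\max_{x\in X^N},\qquad N=1,2,\dots\tag{2}$$

For instance, $F^N$ may be a sample average and $X^N$ a grid. We do not require $X^N$ to be closed or $F^N\colon X^N\to\mathbb R^m$ to be continuous. The $N$-th problem is solved with a tolerance $\varepsilon^N\in\mathbb R^m$, where $\varepsilon^N\to\varepsilon$. The task is to compare its solutions with those of (1) at tolerance $\varepsilon$. Vector inequalities, including strict ones, are understood in every component.

## MAIN RESULTS

**Definition 1.** For $\eta\in\mathbb R^m$, the set $X^*(\eta)$ of *$\eta$-nondominated points* consists of those $x\in X$ for which no $z\in X$ satisfies $F(z)>F(x)+\eta$. Replacing $F,X$ by $F^N,X^N$ defines $X_N^*(\eta)$. Thus $X^*(0)$ is the weakly Pareto optimal set.

**Definition 2** [9, Section 4A]. A point belongs to $\liminf Z_N$ if it is the limit of points $z^N\in Z_N$ chosen for all large $N$. It belongs to $\limsup Z_N$ if it is such a limit along a subsequence of indices.

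**Definition 3** (merit functions). Put

$$g(x,z)=\min_i\,[F_i(z)-F_i(x)-\varepsilon_i],\qquad u(x)=\max_{z\in X}g(x,z),$$

$$g_N(x,z)=\min_i\,[F_i^N(z)-F_i^N(x)-\varepsilon_i^N],\qquad u_N(x)=\sup_{z\in X^N}g_N(x,z).$$

The maximum is attained because $F$ is continuous and $X$ is compact. Since $g(x,z)>0$ means exactly that $F(z)>F(x)+\varepsilon$, and likewise for $g_N$, we have

$$X^*(\varepsilon)=\{x\in X: u(x)\le0\},\qquad X_N^*(\varepsilon^N)=\{x\in X^N: u_N(x)\le0\}.\tag{3}$$

The assumptions are those of [1].

**A1.** If $X^N\ni x^N\to x$, then $F^N(x^N)\to F(x)$.

**A2.** $X^N\subseteq X$ for all $N$, and $X^*(\varepsilon)\subseteq\liminf X^N$.

As in the proof in [1], A1 also applies along subsequences of indices. Remark 3 shows that this reading is necessary.

**Theorem 1** (Norkin [1]). *Let $F$ be continuous on the compact set $X$, let $\varepsilon^N\to\varepsilon>0$, and let A1 and A2 hold. Then*

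1) $\limsup X_N^*(\varepsilon^N)\subseteq X^*(\varepsilon)$;

2) $X^*(\varepsilon')\subseteq\liminf X_N^*(\varepsilon^N)$ *for every* $\varepsilon'<\varepsilon$.

*Proof.* We show that, along any infinite set of indices,

$$X^N\ni x^N\to x\quad\Longrightarrow\quad u_N(x^N)\to u(x).\tag{4}$$

Let $z$ maximize $g(x,\cdot)$ on $X$. Improving every criterion would increase $g(x,\cdot)$, so $z\in X^*(\varepsilon)$, and A2 gives $X^N\ni z^N\to z$. Along a subsequence, choose $w^N\in X^N$ such that $g_N(x^N,w^N)\to\limsup u_N(x^N)$ in the extended real line and, by compactness, $w^N\to w\in X$. Then

$$\limsup u_N(x^N)=g(x,w)\le g(x,z)=\lim g_N(x^N,z^N)\le\liminf u_N(x^N),$$

where both equalities follow from A1 and $\varepsilon^N\to\varepsilon$. Since $g(x,z)=u(x)$, this proves (4). We now apply (3).

1) If $X_N^*(\varepsilon^N)\ni x^N\to x$ along a subsequence, then $u(x)=\lim u_N(x^N)\le0$. Thus $x\in X^*(\varepsilon)$.

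2) If $x\in X^*(\varepsilon')$, then every $z\in X$ has an index $i$ with $F_i(z)-F_i(x)\le\varepsilon_i'<\varepsilon_i$, so $u(x)<0$. Hence $x\in X^*(\varepsilon)$, and A2 gives $X^N\ni x^N\to x$. By (4), for all large $N$ we have $u_N(x^N)<0$, and so $x^N\in X_N^*(\varepsilon^N)$. ∎

**Remark 1** (comparison with [1]). Both proofs use A2 to approximate a competing point and compactness to extract a limit of competitors. The saving comes from choosing the *best* competitor $z$. It is nondominated automatically, so the infinite chain of improvements is not needed. It also attains $u(x)$, so the upper and lower estimates meet, and one limit replaces the two contradiction arguments. The monotonicity lemma reduces to the fact that $u(x)<0$ implies $u(x)\le0$.

**Remark 2** (how much of A2 is needed). Keep continuity, compactness, A1 and the inclusions $X^N\subseteq X$. The maximizer $z$ lies in $X^*(0)$ whatever $\varepsilon$ is. Hence (4) and assertion 1 hold for every limit $\varepsilon\in\mathbb R^m$, including $\varepsilon=0$, provided $X^*(0)\subseteq\liminf X^N$.

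For $\varepsilon>0$, assertions 1 and 2 hold together if and only if

$$X^*(\varepsilon')\subseteq\liminf X^N\quad\text{for all }\varepsilon'<\varepsilon.$$

Necessity follows from assertion 2, since $X_N^*(\varepsilon^N)\subseteq X^N$. The condition is sufficient because the proof approximates only points of $X^*(0)$ and of $X^*(\varepsilon')$.

**Remark 3** (conventions). If A1 were imposed only on sequences defined for all large $N$, the theorem would be false. Take $m=1$, $X=\{0,1\}$, $F(x)=2x$ and $\varepsilon^N=\varepsilon=1$. Let $X^N=\{1\}$ for odd $N$ and $X^N=X$ for even $N$, and put $F^N(x)=4-2x$. Every convergent full sequence $x^N\in X^N$ is eventually equal to $1$, and $X^*(1)=X^*(0)=\{1\}$. So A2 and the weakened A1 hold. But $X_N^*(1)=\{0\}$ for even $N$, and both assertions fail.

The definition of nondominance in [1] can also be read as testing only points $z\ne x$. This affects only tolerances $\eta<0$, so in Theorem 1 it can matter only for $X^*(\varepsilon')$. The proof covers this reading too, because $g(x,x)=-\min_i\varepsilon_i<0$ and we still get $u(x)<0$.

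## CONCLUSIONS

The approximately nondominated sets of (1) and (2) are the zero sublevel sets of the merit functions $u$ and $u_N$. Under the assumptions of Theorem 1 these functions converge in the sense of (4), even though the feasible sets need not converge. The reason is that the maximum defining $u$ is attained at a weakly Pareto optimal point, which the feasible sets do approach. The first inclusion of the theorem then says that a limit of nonpositive numbers is nonpositive. The second says that a sequence with a negative limit is eventually negative.

---

1. Norkin B.V. On the approximation of vector optimization problems // Kibernetika i vychislitelnaya tekhnika. — 2015.
2. Norkin B.V. Sample approximations of multiobjective stochastic optimization problems // Optimization Online, preprint. — November 2014. — https://optimization-online.org/2014/11/4655/
3. Liu C.G., Ng K.F., Yang W.H. Merit functions in vector optimization // Mathematical Programming. — 2009. — 119. — P. 215–237.
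4. Tanabe H., Fukuda E.H., Yamashita N. New merit functions for multiobjective optimization and their properties // arXiv:2010.09333. — 2020.
5. Guo F., Jiao L. A new scheme for approximating the weakly efficient solution set of vector rational optimization problems // arXiv:2205.12863. — 2022.
6. Fang Z.M., Li S.J., Teo K.L. Painlevé–Kuratowski convergences for the solution sets of set-valued weak vector variational inequalities // Journal of Inequalities and Applications. — 2008. — Article ID 435719.
7. Han Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems // arXiv:2612.31957. — 2026.
8. Miettinen K. Nonlinear Multiobjective Optimization. — Boston: Kluwer, 1999.
9. Rockafellar R.T., Wets R.J-B. Variational Analysis. — Berlin: Springer, 1998.
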